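# A short proof of the asymptotic mixed normality of the maximum likelihood estimator for the Ewens–Pitman partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koriyama, Matsuda and Komaki determined the limit law of the joint maximum likelihood estimator (MLE) $(\hat\alpha_n,\hat\theta_n)$ for the Ewens–Pitman partition with $0<\alpha<1$ and $\theta>-\alpha$. The error $n^{\alpha/2}(\hat\alpha_n-\alpha)$ converges stably to a mixed normal law, and $\hat\theta_n$ converges in probability to a random limit. We give a short proof of their theorem, with the likelihood maximized over the whole parameter space. The proof rests on the uniform strong concavity of the log-likelihood along the lines on which $\alpha+\theta$ is constant. It also shows that, almost surely, the MLE is eventually unique and $\hat\theta_n$ converges.

## 1 Introduction

A partition of $[n]=\{1,\dots,n\}$ divides this set into disjoint nonempty blocks. Given a partition, write $S_{n,j}$ for the number of blocks with exactly $j$ elements, and put
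$$
T_{n,j}=\sum_{k>j}S_{n,k}\quad(j\ge0),\qquad K_n=T_{n,0}.
$$
Thus $K_n$ counts all blocks and $T_{n,1}$ counts those that are not singletons. The Ewens–Pitman distribution gives the partition the probability
$$
L_n(\alpha,\theta)=\frac{\prod_{i=1}^{K_n-1}(\theta+i\alpha)}{\prod_{i=1}^{n-1}(\theta+i)}\prod_{j\ge1}(j-\alpha)^{T_{n,j}}. \tag{1.1}
$$
Throughout, the true parameter $(\alpha,\theta)$ is a fixed point of
$$
\Theta=\{(x,y):0<x<1,\ y>-x\}.
$$
In this range there is a positive random variable $\mathsf M$ such that, almost surely,
$$
\frac{K_n}{n^\alpha}\to\mathsf M,\qquad \frac{S_{n,j}}{K_n}\to p_\alpha(j):=\frac{\alpha\prod_{i=1}^{j-1}(i-\alpha)}{j!}\quad(j\ge1). \tag{1.2}
$$

These power laws motivate the use of the model in species sampling [2], forensic statistics [5] and network analysis [6]. They also make its likelihood theory nonstandard. The information about $\alpha$ is random to first order, while the information about $\theta$ stays bounded. Since $\Theta$ is not compact, even locating the maximizer of (1.1) requires an argument.

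### 1.1 Contribution

Let $I_\alpha$ be the Fisher information of $p_\alpha$, let $\psi=\Gamma'/\Gamma$, and put $f_\alpha(z)=\psi(1+z)-\alpha\psi(1+\alpha z)$. The main theorem of Koriyama, Matsuda and Komaki [11] states that
$$
n^{\alpha/2}(\hat\alpha_n-\alpha)\to\frac{N}{\sqrt{I_\alpha\mathsf M}}\ \text{ stably},\qquad \hat\theta_n\to\alpha f_\alpha^{-1}(\log\mathsf M)\ \text{ in probability},
$$
where $N$ is standard normal and independent of the partitions. We prove this theorem, together with existence and uniqueness of the MLE, from (1.2) and textbook martingale limit theorems.

The main device is to use $v=x+y$ as the second coordinate of a trial parameter $(x,y)$. For every fixed $v>0$, the log-likelihood is then strongly concave in $x$, with modulus at least $T_{n,1}-2$. Hence its derivative at the single point $x=\alpha$ controls $\hat\alpha_n-\alpha$, wherever the maximizer may lie. The resulting inequality, (4.4) below, excludes the boundary, proves consistency, and gives the rate needed to identify the limit of $\hat\theta_n$. No profile likelihood, auxiliary estimator or limiting score function is needed.

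### 1.2 Prior literature

The proof in [11] first develops the theory of the quasi-MLE, in which $\theta$ is frozen. This involves a limiting score function and convergence of the empirical block-size distribution against unbounded functions. The proof then profiles out $\theta$ and bounds the resulting implicit function and its derivative uniformly near $\alpha$. It takes two uniqueness lemmas from Carlton [4]. Existence and localization of the global maximizer are taken from Balocchi, Favaro and Naulet [2], who had obtained the limit of $(\hat\alpha_n,\hat\theta_n)$ under a tail condition on the sampled distribution.

Franssen and van der Vaart [7] prove asymptotic normality for samples from a fixed distribution with regularly varying tail, with $\theta$ fixed or confined to a compact or slowly growing interval. Koriyama [10] extends the mixed normality of the quasi-MLE to certain mixtures over $\theta$. Neither result concerns the unrestricted joint MLE.

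The closest analysis of that estimator is due to Ascolani, Beraha and Favaro [1]. For general data they prove convergence of $\hat\alpha_n$ and distinguish four regimes for $\hat\theta_n$. They assume, among other things, that
$$
\log n\sum_{j\ge2}\Bigl|\frac{S_{n,j}}{K_n}-p(j)\Bigr|\log j\to0
$$
in probability for some distribution $p$. In the present regime their theorem gives $\hat\theta_n=O_p(1)$, and it asserts neither a limit law nor uniqueness. Their consistency proof passes through a limiting score function and distinguishes the two signs of $\hat\theta_n$. Inequality (4.4) replaces that part, and we need no rate in (1.2).

Several of our ingredients come from these works, and we reprove each of them.

- Applying the stable martingale central limit theorem to a score, with the accompanying variance computation, is the method of [11]. The identities of Lemma 3.1, the monotonicity of $f_\alpha$, and the digamma form of the likelihood equation for $\theta$ also appear there.
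- Step 1 of Section C.2 is essentially the bound in [1, Lemma A.4]. That paper also proceeds from a rough bound on $\hat\theta_n$ to consistency of $\hat\alpha_n$ and then back to $\hat\theta_n$.
- The likelihood is written through the counts $T_{n,j}$ in [7].

Concavity in $\alpha$ for fixed $\theta$ is well known [7, 11]. We are not aware of an earlier use of concavity for fixed $\alpha+\theta$.

### 1.3 Organization

Section 2 states the published results that we use, and Section 3 states the theorem. Section 4 reduces it to one probabilistic and one deterministic proposition. Section 5 comments on the scope of the argument. Appendices A–C contain the complete proofs.

## 2 Notation and preliminaries

### 2.1 Sequential construction of the Ewens–Pitman partition

The partitions for different $n$ are built on one probability space by adding balls one at a time [12, Chapter 3]. Ball 1 forms a block. Given the partition of $[m]$, ball $m+1$
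$$
\begin{cases}
\text{starts a new block} & \text{with probability }\dfrac{\theta+\alpha K_m}{\theta+m},\\[2mm]
\text{joins a given block of size } j & \text{with probability }\dfrac{j-\alpha}{\theta+m}.
\end{cases} \tag{2.1}
$$
The product of these probabilities is (1.1). The construction is also valid for $\alpha=0$, $\theta>0$. Let $\mathcal F_n$ be generated by the partition of $[n]$, and let $\mathcal F_\infty=\sigma(\bigcup_n\mathcal F_n)$.

**Theorem 2.1** (Pitman [12, Theorem 3.8 and Lemma 3.11]; see also [3]). *For $(\alpha,\theta)\in\Theta$, the limits (1.2) hold almost surely, and $0<\mathsf M<\infty$ almost surely. The law of $\mathsf M$ is the generalized Mittag-Leffler distribution with parameters $(\alpha,\theta)$.*

The form of this law plays no role in our proof.

### 2.2 Stable convergence

Let $Z$ be a real random variable, possibly defined on an extension of the probability space. We say that $Z_n\to Z$ *$\mathcal F_\infty$-stably* if
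$$
\mathbb E[Yh(Z_n)]\to\mathbb E[Yh(Z)] \tag{2.2}
$$
for every integrable $\mathcal F_\infty$-measurable $Y$ and every bounded continuous $h$. The letter $N$ always denotes a standard normal variable independent of $\mathcal F_\infty$.

**Lemma 2.2** ([9, Theorem 3.18]). *Suppose that $Z_n\to Z$ $\mathcal F_\infty$-stably, and that $A_n\to A$ and $B_n\to0$ in probability, where $A$ is $\mathcal F_\infty$-measurable. Then $A_nZ_n+B_n\to AZ$ $\mathcal F_\infty$-stably.*

**Lemma 2.3** ([9, p. 109] and [8, Theorem 2.18]). *Let $(X_m)$ be martingale differences for $(\mathcal F_m)$, bounded by a constant. Put $\sigma_m^2=\mathbb E[X_m^2\mid\mathcal F_{m-1}]$, and let $0<a_n\uparrow\infty$ be deterministic.*

- *(A) If $a_n^{-2}\sum_{m\le n}\sigma_m^2\to\eta^2$ in probability for a finite random variable $\eta\ge0$, then $a_n^{-1}\sum_{m\le n}X_m\to\eta N$ $\mathcal F_\infty$-stably.*
- *(B) If $\sum_m a_m^{-2}\sigma_m^2<\infty$ almost surely, then $a_n^{-1}\sum_{m\le n}X_m\to0$ almost surely.*

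The Lindeberg condition usually required in (A) is automatic, because the $X_m$ are bounded and $a_n\to\infty$.

## 3 Main result

### 3.1 Fisher information

We first describe the two objects that appear in the limit. Put
$$
I_\alpha=-\sum_{k\ge1}p_\alpha(k)\,\partial_\alpha^2\log p_\alpha(k),\qquad q_j=\prod_{i=1}^j\Bigl(1-\frac\alpha i\Bigr)\quad(j\ge0).
$$

**Lemma 3.1.** *We have $\sum_{k>j}p_\alpha(k)=q_j$ for all $j\ge0$, and*
$$
I_\alpha=\frac1{\alpha^2}+\sum_{j\ge1}\frac{q_j}{(j-\alpha)^2}=\frac1{\alpha^2}+\frac1\alpha\sum_{j\ge1}\frac{p_\alpha(j)}{j-\alpha}. \tag{3.1}
$$
*The function $\alpha\mapsto I_\alpha$ is finite, positive and continuous on $(0,1)$.*

For $0<x<1$ and $z>-1$, put
$$
f_x(z)=\psi(1+z)-x\psi(1+xz).
$$

**Lemma 3.2.** *Each $f_x$ is a strictly increasing bijection from $(-1,\infty)$ onto $\mathbb R$, and $f_x(z)\ge(1-x)\log z$ for $z>0$.*

### 3.2 Maximum likelihood estimator

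**Definition 3.3.** The MLE $(\hat\alpha_n,\hat\theta_n)$ is any maximizer of $L_n$ on $\Theta$. If there is none, it is set to $(1/2,0)$.

**Theorem 3.4.** *Let $0<\alpha<1$ and $\theta>-\alpha$. Almost surely, $L_n$ has exactly one maximizer on $\Theta$ for all sufficiently large $n$. Moreover, with $\mathsf M=\lim_n K_n/n^\alpha$,*
$$
n^{\alpha/2}(\hat\alpha_n-\alpha)\to(I_\alpha\mathsf M)^{-1/2}N\qquad\mathcal F_\infty\text{-stably}, \tag{3.2}
$$
$$
\hat\theta_n\to\alpha f_\alpha^{-1}(\log\mathsf M)\qquad\text{almost surely}. \tag{3.3}
$$

This contains the main theorem of [11], where (3.3) is stated in probability and unique existence is stated with probability tending to one. Their confidence interval follows by applying Lemma 2.2 with $A_n=(I_{\hat\alpha_n}K_n/n^\alpha)^{1/2}$.

**Corollary 3.5.** *We have $\sqrt{K_nI_{\hat\alpha_n}}\,(\hat\alpha_n-\alpha)\to N$ $\mathcal F_\infty$-stably. In particular, for $\tau>0$, the interval $[\hat\alpha_n\pm\tau/\sqrt{K_nI_{\hat\alpha_n}}]$ covers $\alpha$ with probability tending to $\Pr(|N|\le\tau)$.*

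## 4 Proof highlights

Apart from (1.2), randomness enters through one statistic,
$$
W_n=\sum_{j\ge0}\frac{T_{n,j}}{\alpha-j}=\frac{K_n}{\alpha}-\sum_{j\ge1}\frac{T_{n,j}}{j-\alpha}.
$$
This is the score one would obtain by treating the block sizes as independent draws from $p_\alpha$. Each new ball raises exactly one of the counts $T_{n,j}$ by one. It follows from (2.1) that $W_n$ is a martingale with bounded increments, up to a deterministic drift of order $\log n$.

**Proposition 4.1.** *We have $n^{-\alpha/2}W_n\to\sqrt{I_\alpha\mathsf M}\,N$ $\mathcal F_\infty$-stably, and $W_n=o(K_n^{2/3})$ almost surely.*

The rest of the proof is deterministic.

**Proposition 4.2.** *Fix $\alpha\in(0,1)$, a number $M\in(0,\infty)$, and a partition of $[n]$ for each $n$. Suppose that*
$$
K_n/n^\alpha\to M,\qquad S_{n,j}/K_n\to p_\alpha(j)\ \ (j\ge1),\qquad W_n=O(K_n^{2/3}). \tag{4.1}
$$
*Then $L_n$ has exactly one maximizer on $\Theta$ for all large $n$, and*
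$$
\hat\alpha_n-\alpha=\frac{W_n+O(K_n^{1/3})}{K_n\,(I_\alpha+o(1))},\qquad \hat\theta_n\to\alpha f_\alpha^{-1}(\log M). \tag{4.2}
$$

To prove it, we set $v=x+y$ and temporarily allow $x=0$. The parameter space becomes the rectangle $R=[0,1)\times(0,\infty)$, and the log-likelihood $\log L_n(x,v-x)$ becomes the smooth function
$$
\lambda_n(x,v)=\sum_{i=0}^{K_n-2}\log(v+ix)-\sum_{i=1}^{n-1}\log(v+i-x)+\sum_{j\ge1}T_{n,j}\log(j-x). \tag{4.3}
$$
Every line of constant $v$ meets $x=\alpha$ inside the parameter space, which is false for lines of constant $y\le-\alpha$. The price is that the middle term of (4.3) is convex in $x$. However, two non-singleton blocks already compensate for it.

**Lemma 4.3.** *Suppose that $T_{n,1}\ge3$. Then:*

- *(A) $\lambda_n$ attains its maximum on $R$.*
- *(B) $-\partial_x^2\lambda_n\ge T_{n,1}-2$ everywhere on $R$.*
- *(C) $|\partial_x\lambda_n(\alpha,v)-W_n|\le C_\alpha(\log n+v^{2/3}K_n^{1/3})$ for all $v>0$, where $C_\alpha$ depends only on $\alpha$.*

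Under (4.1), parts (B) and (C) show that any maximizer $(x_n,v_n)$ satisfies
$$
|x_n-\alpha|\le\frac{|\partial_x\lambda_n(\alpha,v_n)|}{T_{n,1}-2}=O\Bigl(K_n^{-1/3}+(v_n/K_n)^{2/3}\Bigr). \tag{4.4}
$$
The equation $\partial_v\lambda_n=0$ forces $v_n=o(K_n)$, whatever the value of $x_n$. Using (4.4) and this equation alternately, we obtain
$$
v_n=o(K_n)\ \Rightarrow\ x_n\to\alpha\ \Rightarrow\ v_n=O(n^{\alpha/2})\ \Rightarrow\ x_n-\alpha=O(n^{-\alpha/3})\ \Rightarrow\ v_n\text{ converges}.
$$
All maximizers therefore approach the same interior point. The expansion in (4.2) and uniqueness then require only the second derivatives on a small fixed disc around that point.

## 5 Discussion

Theorem 3.4, apart from the law of $\mathsf M$, is preserved by an absolutely continuous change of measure on $\mathcal F_\infty$. Null sets remain null, and the density can be absorbed into $Y$ in (2.2). For fixed $\alpha$, the Ewens–Pitman laws with different $\theta>-\alpha$ are mutually absolutely continuous [12, p. 71]. The theorem therefore also describes the maximizer of (1.1) when the data come from an arbitrary mixture of these laws over $\theta$. Mixtures with compactly supported mixing measure are the Gibbs partitions for which [10] studies the quasi-MLE.

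Our uniqueness statement is asymptotic. The argument does not decide whether the maximizer on $R$ is unique for every partition with $1<K_n<n$, and it gives no rate for the normal approximation.

## Appendix A. Analysis of the Fisher information

### A.1 Proof of Lemma 3.1

The definitions give
$$
p_\alpha(j)=q_{j-1}-q_j=\frac{\alpha q_j}{j-\alpha}\qquad(j\ge1).
$$
Since $q_j\to0$, the first equality telescopes to $\sum_{k>j}p_\alpha(k)=q_j$. Next, $-\partial_\alpha^2\log p_\alpha(k)=\sum_{j=0}^{k-1}(j-\alpha)^{-2}$. Exchanging the order of summation gives the first formula in (3.1), and the display turns it into the second. As $0<q_j\le1$, the first series converges locally uniformly in $\alpha\in(0,1)$, which proves the last assertion. ∎

### A.2 Proof of Lemma 3.2

From $\psi'(1+z)=\sum_{i\ge1}(i+z)^{-2}$ we get
$$
f_x'(z)=\sum_{i\ge1}\bigl\{(i+z)^{-2}-(i/x+z)^{-2}\bigr\}>0.
$$
Because $\psi$ is increasing, for $z>0$ we have
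$$
f_x(z)\ge(1-x)\psi(1+z)\ge(1-x)\int_z^{z+1}\psi(t)\,dt=(1-x)\log z.
$$
Thus $f_x(z)\to\infty$ as $z\to\infty$. As $z\downarrow-1$, we have $\psi(1+z)\to-\infty$ while $\psi(1+xz)$ stays bounded, so $f_x(z)\to-\infty$. ∎

## Appendix B. Convergence of the score

*Proof of Proposition 4.1.* Put $\xi_{m+1}=W_{m+1}-W_m$. If ball $m+1$ starts a new block, then $\xi_{m+1}=1/\alpha$. If it joins a block of size $j$, then $\xi_{m+1}=-1/(j-\alpha)$. The increments are therefore bounded, and (2.1) gives
$$
\mathbb E[\xi_{m+1}\mid\mathcal F_m]=\frac1{\theta+m}\Bigl(\frac{\theta+\alpha K_m}{\alpha}-K_m\Bigr)=\frac{\theta}{\alpha(\theta+m)},
$$
$$
\mathbb E[\xi_{m+1}^2\mid\mathcal F_m]=\frac{K_m}{\theta+m}\Bigl\{\frac{\theta}{\alpha^2K_m}+\frac1\alpha+\sum_{j\ge1}\frac{S_{m,j}}{K_m}\,\frac1{j-\alpha}\Bigr\}.
$$
The terms with $j>J$ contribute at most $1/J$ to the last sum, so we may pass to the limit term by term. By (1.2) and (3.1), the expression in braces tends to $\alpha I_\alpha$ almost surely.

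Let $X_m=\xi_m-\mathbb E[\xi_m\mid\mathcal F_{m-1}]$ for $m\ge2$. The conditional means are deterministic and $O(1/m)$. Hence the $X_m$ are bounded martingale differences, and almost surely
$$
W_n=\sum_{m=2}^nX_m+O(\log n),\qquad \sigma_m^2=\mathbb E[X_m^2\mid\mathcal F_{m-1}]\sim\alpha I_\alpha\mathsf M\,m^{\alpha-1}.
$$
It follows that $n^{-\alpha}\sum_{m\le n}\sigma_m^2\to I_\alpha\mathsf M$ and $\sum_m m^{-4\alpha/3}\sigma_m^2<\infty$ almost surely. Lemma 2.3(A) with $a_n=n^{\alpha/2}$ gives the first claim. Lemma 2.3(B) with $a_n=n^{2\alpha/3}$ gives the second, because $K_n\sim\mathsf Mn^\alpha$. ∎

## Appendix C. Proofs for the MLE

### C.1 Proof of Lemma 4.3

(A) There are at least two blocks, and some block is not a singleton. The likelihood depends only on the block sizes, so we may relabel the balls so that 1 and 2 share a block that does not contain 3. Now $e^{\lambda_n(x,v)}$ is a product of transition probabilities (2.1) with parameters $(x,v-x)$. Keeping only the first two factors gives
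$$
e^{\lambda_n(x,v)}\le\frac{1-x}{v+1-x}\cdot\frac{v}{v+2-x}\le\min\Bigl\{1-x,\ v,\ \frac1v\Bigr\}.
$$
Put $c=e^{\lambda_n(0,1)}>0$. The nonempty set $\{e^{\lambda_n}\ge c\}$ lies in $[0,1-c]\times[c,1/c]$, which is a compact subset of $R$. By continuity the maximum is attained.

(B) Differentiating (4.3) twice gives
$$
-\partial_x^2\lambda_n(x,v)=\sum_{i=1}^{K_n-2}\frac{i^2}{(v+ix)^2}-\sum_{i=1}^{n-1}\frac1{(v+i-x)^2}+\sum_{j\ge1}\frac{T_{n,j}}{(j-x)^2}. \tag{C.1}
$$
Since $v+i-x\ge i(1-x)$ and $\sum_i i^{-2}<2$, the middle sum is at most $2/(1-x)^2$. The last sum is at least $T_{n,1}/(1-x)^2$. So (C.1) is at least $(T_{n,1}-2)/(1-x)^2\ge T_{n,1}-2$.

(C) Differentiating (4.3) once and using $\frac{i}{v+i\alpha}=\frac1\alpha\bigl(1-\frac{v}{v+i\alpha}\bigr)$, we find
$$
\partial_x\lambda_n(\alpha,v)-W_n=-\frac2\alpha-\frac1\alpha\sum_{i=1}^{K_n-2}\frac{v}{v+i\alpha}+\sum_{i=1}^{n-1}\frac1{v+i-\alpha}.
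$$
The last sum is at most $(1+\log n)/(1-\alpha)$. For the first, apply $t/(1+t)\le\min\{1,t\}\le t^{2/3}$ with $t=v/(i\alpha)$. This bounds it by
$$
(v/\alpha)^{2/3}\sum_{i=1}^{K_n}i^{-2/3}\le3(v/\alpha)^{2/3}K_n^{1/3}.\qquad∎
$$

### C.2 Proof of Proposition 4.2

By (4.1) and Lemma 3.1,
$$
\frac{T_{n,j}}{K_n}=1-\sum_{k\le j}\frac{S_{n,k}}{K_n}\to q_j\qquad(j\ge1).
$$
In particular $T_{n,1}\sim(1-\alpha)K_n$, so Lemma 4.3 applies for large $n$. For each such $n$, let $(x_n,v_n)$ be an arbitrary maximizer of $\lambda_n$ on $R$. Since $v$ ranges over an open interval, $\partial_v\lambda_n(x_n,v_n)=0$, that is,
$$
\sum_{i=0}^{K_n-2}\frac1{v_n+ix_n}=\sum_{i=1}^{n-1}\frac1{v_n+i-x_n}. \tag{C.2}
$$

**Step 1: $v_n=o(K_n)$.** Multiplying (C.2) by $v_n$ shows that $K_n\ge\sum_{i=1}^{n-1}v_n/(v_n+i)$. Each summand is increasing in $v_n$. So if $v_n\ge\varepsilon K_n$ for a fixed $\varepsilon>0$, then
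$$
\frac1\varepsilon\ge\sum_{i=1}^{n-1}\frac1{\varepsilon K_n+i}\ge\log\frac{\varepsilon K_n+n}{\varepsilon K_n+1}.
$$
This fails for all large $n$, because $K_n=o(n)$.

**Step 2: $x_n\to\alpha$.** Moving $x$ from $x_n$ towards $\alpha$ cannot increase $\lambda_n(x,v_n)$. Hence $(x_n-\alpha)\,\partial_x\lambda_n(x_n,v_n)\ge0$, including when $x_n=0$. By Lemma 4.3(B),
$$
\begin{aligned}
(x_n-\alpha)\,\partial_x\lambda_n(\alpha,v_n)&\ge(x_n-\alpha)\bigl\{\partial_x\lambda_n(\alpha,v_n)-\partial_x\lambda_n(x_n,v_n)\bigr\}\\
&\ge(T_{n,1}-2)(x_n-\alpha)^2.
\end{aligned}
$$
Together with Lemma 4.3(C) and $|W_n|+\log n=O(K_n^{2/3})$, this proves (4.4). Step 1 now gives $x_n\to\alpha$. In particular $x_n>0$ for large $n$.

**Step 3: $v_n$ converges.** Put $y_n=v_n-x_n$ and $z_n=y_n/x_n>-1$, so that $v_n=x_n(1+z_n)$. Both $y_n$ and $z_n$ are $o(K_n)$ by Steps 1 and 2. After multiplication by $x_n$, equation (C.2) reads
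$$
\sum_{i=1}^{K_n-1}\frac1{z_n+i}=x_n\sum_{i=1}^{n-1}\frac1{y_n+i}.
$$
Recall that $\sum_{i=1}^{k-1}(t+i)^{-1}=\psi(k+t)-\psi(1+t)$ for $t>-1$, and that $\psi(t)=\log t+o(1)$ as $t\to\infty$. Therefore
$$
\begin{aligned}
f_{x_n}(z_n)&=\psi(K_n+z_n)-x_n\psi(n+y_n)\\
&=\log M-(x_n-\alpha)\log n+o(1).
\end{aligned} \tag{C.3}
$$

The right-hand side is $o(\log n)$ by Step 2. The lower bound in Lemma 3.2 then forces $z_n\le n^{\alpha/2}$ for large $n$, so $v_n=O(n^{\alpha/2})$. Inserting this into (4.4) gives $x_n-\alpha=O(n^{-\alpha/3})$, and (C.3) improves to
$$
f_{x_n}(z_n)\to\log M.
$$

Let $z_*=f_\alpha^{-1}(\log M)$ and $0<\varepsilon<1+z_*$. Since $f_x(z)$ is continuous in $x$,
$$
\lim_nf_{x_n}(z_*-\varepsilon)<\log M<\lim_nf_{x_n}(z_*+\varepsilon).
$$
Each $f_{x_n}$ is increasing, so $|z_n-z_*|<\varepsilon$ for large $n$. We conclude that
$$
y_n\to\alpha f_\alpha^{-1}(\log M),\qquad v_n\to v_*:=\alpha(1+z_*)>0. \tag{C.4}
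$$

**Step 4: expansion of $x_n$.** For large $n$ we have $x_n>0$, so $\partial_x\lambda_n(x_n,v_n)=0$. By the mean value theorem there is $\bar x_n$ between $\alpha$ and $x_n$ with
$$
x_n-\alpha=\frac{\partial_x\lambda_n(\alpha,v_n)}{-\partial_x^2\lambda_n(\bar x_n,v_n)}.
$$
As $v_n$ is bounded, Lemma 4.3(C) shows that the numerator is $W_n+O(K_n^{1/3})$.

For the denominator, evaluate (C.1) at $(\bar x_n,v_n)$ and divide each sum by $K_n$.

- In the first sum, the $i$th term is $\bar x_n^{-2}+O(1/i)$ uniformly in large $n$, so the limit is $\alpha^{-2}$.
- The second sum is bounded, so the limit is $0$.
- In the third, $T_{n,j}/K_n\le1$ and eventually $\bar x_n\le(1+\alpha)/2$. Dominated convergence gives the limit $\sum_{j\ge1}q_j/(j-\alpha)^2$.

By (3.1), the denominator is $K_n(I_\alpha+o(1))$.

**Step 5: uniqueness.** Fix a closed disc $D$ centered at $(\alpha,v_*)$ and contained in the interior of $R$. Uniformly on $D$,
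$$
|\partial_x\partial_v\lambda_n|=\sum_{i=1}^{K_n-2}\frac{i}{(v+ix)^2}+\sum_{i=1}^{n-1}\frac1{(v+i-x)^2}=O(\log n).
$$
Comparing terms with the same index, we also have
$$
\begin{aligned}
-\partial_v^2\lambda_n&=\sum_{i=0}^{K_n-2}\frac1{(v+ix)^2}-\sum_{i=0}^{n-2}\frac1{(v+1-x+i)^2}\\
&\ge\frac1{v^2}-\frac1{(v+1-x)^2}-\sum_{i\ge K_n-1}\frac1{i^2}.
\end{aligned}
$$
For large $n$ this exceeds a constant $c>0$ throughout $D$. By Lemma 4.3(B), the Hessian of $-\lambda_n$ then has positive diagonal entries and determinant at least $c(T_{n,1}-2)-O(\log^2n)>0$. Thus $\lambda_n$ is strictly concave on $D$ for large $n$.

Now choose two sequences of maximizers on $R$ that differ at every $n$ for which the maximizer is not unique. Steps 1–3 apply to both, so both eventually lie in $D$, where strict concavity makes them equal. Hence the maximizer $(x_n,v_n)$ on $R$ is unique for large $n$. Since $x_n>0$, the point $(x_n,y_n)$ belongs to $\Theta$ and is the only maximizer of $L_n$ there. Step 4 and (C.4) give (4.2). ∎

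### C.3 Proof of Theorem 3.4

By Theorem 2.1 and Proposition 4.1, almost every sample path satisfies (4.1) with $M=\mathsf M$. Proposition 4.2 therefore gives eventual existence and uniqueness of the MLE, as well as (3.3).

Put $Z_n=n^{-\alpha/2}W_n$. By (4.2), almost surely,
$$
n^{\alpha/2}(\hat\alpha_n-\alpha)=\frac{Z_n+o(1)}{I_\alpha\mathsf M+o(1)}=\frac{Z_n}{I_\alpha\mathsf M}+o(1+|Z_n|).
$$
By Proposition 4.1, $Z_n\to\sqrt{I_\alpha\mathsf M}\,N$ $\mathcal F_\infty$-stably. In particular $(Z_n)$ is tight, so the remainder tends to zero in probability. Since $\mathsf M$ is $\mathcal F_\infty$-measurable, Lemma 2.2 yields (3.2). ∎
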